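# Input memory needed to attain the shaping gain of a strongly dispersive fiber channel with small Kerr nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear Schrödinger channel with additive Gaussian noise and a matched-filter receiver. Reznichenko, Chernykh, Sedov and Terekhov found its mutual information at leading order in $1/\mathrm{SNR}$ and second order in the nonlinearity $g$. Their optimal input improves on independent Gaussian symbols at order $g^4$, and they proposed to generate it symbol by symbol. Starting from their expression, we determine how many past symbols the generator must remember. We use pulses of minimal bandwidth and inputs obeying a moment bound. We send $g$ to zero, then the number of symbols to infinity, and then the dimensionless dispersion $\tilde\beta$ to infinity. The optimal gain is asymptotically $11.55\,g^4/\tilde\beta^2$ nats per symbol, with the constant in closed form. Independent symbols obtain a vanishing part of it, and the best nearest-neighbor source obtains 31%. No Markov source of order $o(\tilde\beta^{1/2})$ exceeds the 54% that a Gaussian input with a shaped spectrum already gives. No precoding of independent symbols by a square matrix exceeds 77%. For sinc pulses we find the gain for every order $m$, and show that the whole gain is attained if and only if $m/\tilde\beta^{1/2}\to\infty$.

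## I. Introduction

The capacity of a linear channel with white Gaussian noise is $\ln(1+\mathrm{SNR})$ per symbol, and independent Gaussian symbols attain it [1]. For an optical fiber this formula remains an upper bound on the suitably normalized spectral efficiency [2], but the Kerr nonlinearity changes the optimal input. Explicit results usually need a small parameter. An expansion in the nonlinearity was developed in Ref. [3]. At large SNR, the optimal input of the nondispersive per-sample channel was found in Ref. [4]. Reference [5] showed that the first nonlinear correction for a Gaussian input decays as $\ln\tilde\beta/\tilde\beta$ at large dispersion $\tilde\beta$.

Reznichenko, Chernykh, Sedov and Terekhov [6] found the optimal input of a dispersive channel at large SNR and small nonlinearity. It correlates different symbols, and its gain over the Gaussian input is of fourth order in the nonlinearity. They proposed to draw each symbol from a distribution conditioned on the earlier ones, and worked out the nearest-neighbor case. They noted that larger dispersion calls for longer conditioning. How long it must be, and how much a shorter one loses, was not determined.

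Inputs with memory have also been studied through block shaping [7, 8], finite-state sources [9] and sequence selection [10]. Recent models relate the nonlinear interference to correlations of the symbol energies [11, 12]. These works evaluate or optimize particular families of sources. We know of no earlier bound that holds for all sources of a given memory.

In the present paper we obtain such a bound for the mutual information of Ref. [6], in the limits stated in the abstract, and we construct sources that attain it. Dispersion spreads a pulse over about $\tilde\beta$ symbols, but the required memory is governed by $\tilde\beta^{1/2}$. Below this scale a Markov source does no better than spectral shaping, for any pulse of minimal bandwidth. Above it, a Markov source with sinc pulses obtains the whole gain. A square-root scale of the same kind is known for the optimal symbol rate of subcarrier systems [13].

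Two of our tools are standard: Hermite perturbations of a Gaussian input [14], and weak limits of square roots of densities [15]. We take the mutual information of Ref. [6] as given and do not rederive it from the stochastic equation. Everything after that point is proved.

Section II describes the channel, and Section III gives the mutual information and the classes of sources. Section IV contains the results. Section V constructs the sources. Appendix A gives the details of the optimization, and Appendix B the calculation at large dispersion.

## II. Model of the channel

### A. The input signal model

The input is a train of $n=2M+1$ pulses with average power $P$,
$$X(t)=\sum_{k=-M}^{M}C_k\,s(t-kT_0).$$
The shifts of $s$ are orthonormal, and the spectrum of $s$ lies in $|\omega|\le W/2$, where $W=2\pi/T_0$. We call such an envelope *of minimal bandwidth*.

We choose units with $T_0=P=1$. We use the frequency $x=\omega/W$ and the spectrum $f(x)=\int f(t)e^{2\pi ixt}dt$. Orthonormality then means that $s(x)=e^{i\phi(x)}$ on the band $\mathcal W=[-\frac12,\frac12]$, with $\phi$ real. The sinc pulse has $\phi=0$, and a quadratic $\phi$ describes dispersion precompensation. The function $\phi$ may depend on the dispersion.

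Let $\langle\cdot\rangle_X$ be the average over the input density $P_X$. Let $\langle\cdot\rangle_0$ be the average over $P^{(0)}=\pi^{-n}e^{-\|C\|^2}$. All inputs satisfy
$$\langle\|C\|^2\rangle_X=n,\qquad \langle\|C\|^{12}\rangle_X\le2\langle\|C\|^{12}\rangle_0. \tag{1}$$
The second condition limits rare large amplitudes, for which an expansion in the nonlinearity has no meaning. Any constant greater than 1 may replace the factor 2.

### B. The signal propagation and the receiver

The field obeys
$$\partial_z\psi+i\beta\partial_t^2\psi-i\gamma|\psi|^2\psi=\eta,\qquad\psi(0,t)=X(t),\qquad0\le z\le L .$$
Here $\eta$ is broadband Gaussian noise with power $Q$ per unit length and frequency. The receiver removes the linear dispersion and projects the result on the $n$ pulses. The dimensionless parameters are
$$g=\gamma LP,\qquad\tilde\beta=\beta LW^2/2,\qquad\mathrm{SNR}=PT_0/(QL).$$
We take $\tilde\beta\ge0$, since the other sign follows by complex conjugation. We write $\zeta=z/L$. Integrals over $\zeta,\zeta'$ run over $[0,1]$ unless limits are shown.

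## III. Mutual information

At leading order in $1/\mathrm{SNR}$ and second order in $g$, Section IV of Ref. [6] gives
$$I_{P_X}=H[C]-n\ln\frac{\pi e}{\mathrm{SNR}}+g^2\langle A\rangle_X,\qquad A(C)=\sum J^{k_1k_2;k_3k_4}C_{k_1}C_{k_2}\bar C_{k_3}\bar C_{k_4}. \tag{2}$$
Here $H[C]$ is the input entropy. The tensor $J$ is the tensor $J_I$ of that paper, symmetrized in $k_1,k_2$ and in $k_3,k_4$.

To write $A$ compactly, we add the pulses $s(t-k)e^{\pm2\pi it}$ to the pulses $s(t-k)$, $k\in\mathbb Z$. Together they form an orthonormal basis $\{s_r\}_{r\in\mathcal R}$ of the band $|x|\le\frac32$. Each $r$ has a time label $k$. We identify the original pulses with $\mathbb Z\subset\mathcal R$ and set $\mathcal B=\{-M,\dots,M\}\subset\mathbb Z$. Let $\psi_r$ have the spectrum $e^{2i\tilde\beta\zeta x^2}s_r(x)$. Define the vertex and its contractions by
$$a_\zeta^{r_1r_2;r_3r_4}=\int\psi_{r_1}\psi_{r_2}\bar\psi_{r_3}\bar\psi_{r_4}\,dt,$$
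$$B_\zeta^{rr'}=\sum_{k,l\in\mathcal B}a_\zeta^{kl;rr'}C_kC_l,\qquad V_\zeta^{rr'}=\sum_{k,l\in\mathcal B}a_\zeta^{kr;lr'}C_k\bar C_l .$$

In Appendix A of Ref. [6], $J_I$ is built from the coefficients $a_1=\int a_\zeta d\zeta$, $b_1=\int\zeta a_\zeta d\zeta$, $A_2$ and $b_2$. The last two contain two vertices joined by a free frequency. By completeness, the integral over that frequency is a sum over $\mathcal R$. With sums taken over $(r,r')$, the Jacobian part and the normalization part of $A$ are therefore
$$\iint\Big[\sum_{\mathcal B\times\mathcal B}-\sum_{\mathcal B\times\mathcal R}\Big]\big(4V_\zeta\bar V_{\zeta'}-B_\zeta\bar B_{\zeta'}\big),\qquad 2\iint\Big[\zeta\zeta'\sum_{\mathcal B\times\mathcal B}-\min(\zeta,\zeta')\sum_{\mathcal B\times\mathcal R}\Big]B_\zeta\bar B_{\zeta'} .$$
Let $\kappa(\zeta,\zeta')=\min(\zeta,\zeta')-\zeta\zeta'$, which is a positive semidefinite kernel. Adding the two parts gives
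$$A=\iint d\zeta\,d\zeta'\Big\{-2\kappa\sum_{r,r'\in\mathcal B}B_\zeta\bar B_{\zeta'}+\sum_{r\in\mathcal B,\ r'\notin\mathcal B}\big[(1-2\min(\zeta,\zeta'))B_\zeta\bar B_{\zeta'}-4V_\zeta\bar V_{\zeta'}\big]\Big\}. \tag{3}$$

At fixed power, the gain over independent Gaussian symbols is
$$\Delta I=I_{P_X}-I_{P^{(0)}}=g^2\big(\langle A\rangle_X-\langle A\rangle_0\big)-\mathcal D,\qquad\mathcal D=\Big\langle\ln\frac{P_X}{P^{(0)}}\Big\rangle_X .$$
For a class of inputs satisfying (1), we define the gain coefficient
$$\Gamma=\limsup_{M\to\infty}\ \limsup_{g\to0}\ \sup_{P_X}\frac{\Delta I}{ng^4}. \tag{4}$$
We consider four classes.

- $\Gamma_{\rm opt}$ refers to all inputs.
- $\Gamma_m$ refers to Markov sources of order $m$. The law of $C_k$ given its past depends only on $k$ and $C_{k-m},\dots,C_{k-1}$. Order 0 means independent symbols. Independent blocks of length at most $m+1$ are included in order $m$.
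- $\Gamma_{\rm G}$ refers to centered circular Gaussian inputs with any covariance.
- $\Gamma_{\rm lin}$ refers to precoded inputs $C=\Theta c$. Here $\Theta$ is any complex $n\times n$ matrix, and the $c_j$ are independent complex variables with arbitrary laws. This class includes independently shaped subcarriers.

## IV. Optimal input signal distribution with a given memory

Colons denote Wick products, that is, Hermite polynomials for $P^{(0)}$. We have
$$A=\langle A\rangle_0+\sum\Lambda^{kl}:\!C_k\bar C_l\!:+\sum J^{k_1k_2;k_3k_4}:\!C_{k_1}C_{k_2}\bar C_{k_3}\bar C_{k_4}\!:,\qquad\Lambda^{kl}=4\sum_jJ^{kj;lj}.$$
Let $\Lambda_\circ$ be the traceless part of $\Lambda$. The *span* of a term is its largest index minus its smallest. Let $A_m$ be obtained from this expansion by dropping the constant, replacing $\Lambda$ by $\Lambda_\circ$, and keeping the terms of span at most $m$. Norms of arrays are $\ell^2$ norms.

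**Proposition 1.** *Fix $M$ and $\tilde\beta$, and assume (1) and (2). For Markov sources of order $m$,*
$$\lim_{g\to0}\sup\frac{\Delta I}{g^4}=\frac12\langle A_m^2\rangle_0=\frac12\sum_{|k-l|\le m}|\Lambda_\circ^{kl}|^2+2\sum_{{\rm span}\le m}|J^{k_1k_2;k_3k_4}|^2 . \tag{5}$$
*For Gaussian inputs the limit is $\frac12\|\Lambda_\circ\|^2$. For precoded inputs the upper limit is at most*
$$\frac12\|\Lambda_\circ\|^2+2\max\sum_jA(e_j)^2, \tag{6}$$
*where the maximum is over orthonormal bases $\{e_j\}$ of $\mathbb C^n$.*

The upper bounds are proved in Appendix A1, and the Markov sources attaining (5) are given in Section V. For $m=2M$ there is no restriction on the source, and Eq. (5) is the fourth-order gain found in Ref. [6].

We now pass to long sequences. Let $J_\infty$ be the shift-invariant tensor obtained by replacing $\mathcal B$ with $\mathbb Z$ in Eq. (3). Let $\ell_{k-l}$ be the part of $4\sum_{j\in\mathbb Z}J_\infty^{kj;lj}$ in which $j$ joins the two vertices. Appendix A2 shows that, on the block $\mathcal B$,
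$$\|J-J_\infty\|=o(\sqrt n),\qquad\|\Lambda-(\ell_{k-l})\|=o(\sqrt n). \tag{7}$$
It follows that
$$\Gamma_m=\sum_{k=1}^m|\ell_k|^2+2\sum_{k_1=0,\ {\rm span}\le m}|J_\infty^{k_1k_2;k_3k_4}|^2,\qquad\Gamma_{\rm G}=\sum_{k=1}^\infty|\ell_k|^2 . \tag{8}$$
The first formula with $m=\infty$ gives $\Gamma_{\rm opt}$.

### A. Zero dispersion case

For sinc pulses and $\tilde\beta=0$ the integrals of Appendix B1 are elementary. They give
$$\Gamma_{\rm opt}=\frac{511}{270},\qquad\Gamma_0=\frac{625}{648},\qquad\Gamma_{\rm G}=\frac1{10}.$$
Without dispersion, independent symbols obtain about half of the gain and spectral shaping obtains little.

### B. Large dispersion case

Let $\mathrm{Si}$ be the sine integral, and set
$$S_m=\frac{16}9\sum_{k=1}^m\frac{\mathrm{Si}^2(2\pi k)}{k^2},\qquad S_\infty=\frac{8\pi^2}9\Big(4-\frac{\pi^2}3\Big)\approx6.230,$$
$$F_\infty=\frac{13\pi^4}{360}+\frac{32\pi^2(7\ln2-1)}{675}\approx5.320 .$$
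With $G(\tau)=\sqrt{\pi/|\tau|}\,e^{i\pi\,{\rm sgn}(\tau)/4}$, define
$$\hat\Phi(\xi,\xi')=-2\pi\iint\frac{\kappa(\zeta,\zeta')\,G(\zeta'-\zeta)}{\sqrt{\zeta\zeta'}}\,e^{i\pi^2(\xi'^2/\zeta'-\xi^2/\zeta)}\,d\zeta\,d\zeta', \tag{9}$$
$$F(\mu)=\frac14\iint_{|\xi|,|\xi'|\le\mu/2}|\hat\Phi(\xi,\xi')|^2\,d\xi\,d\xi' .$$

**Theorem.** *Consider the coefficients (4) of the mutual information (2) under the constraints (1), and let $\tilde\beta\to\infty$. Statements (a)–(c) hold uniformly over all envelopes of minimal bandwidth.*

*(a) $\tilde\beta^2\Gamma_{\rm opt}\to S_\infty+F_\infty\approx11.55$ and $\tilde\beta^2\Gamma_{\rm G}\to S_\infty$.*

*(b) If $m=o(\tilde\beta^{1/2})$, then $\tilde\beta^2\Gamma_m=S_m+o(1)$.*

*(c) $\tilde\beta^2\Gamma_{\rm lin}\le S_\infty+\frac12F_\infty+o(1)$.*

*(d) For sinc pulses, uniformly in $m\ge0$,*
$$\tilde\beta^2\Gamma_m=S_m+F\big(m/\tilde\beta^{1/2}\big)+o(1).$$
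*The nondecreasing function $F$ satisfies*
$$F(\mu)\sim\frac{8\pi^5}{225}\mu^2\quad(\mu\to0),\qquad F_\infty-F(\mu)\sim\frac{32\pi}{105\,\mu^2}\quad(\mu\to\infty). \tag{10}$$
*In particular, $\Gamma_m/\Gamma_{\rm opt}\to1$ if and only if $m/\tilde\beta^{1/2}\to\infty$.*

The proof is in Appendix B. The limiting shares of the optimal gain are as follows.

| Source | Best share |
|---|---|
| Independent symbols | 0 |
| Nearest-neighbor source, $m=1$ | 31.0% |
| Markov, $1\ll m\ll\tilde\beta^{1/2}$ | 53.9% |
| Gaussian, any covariance | 53.9% |
| Precoded independent symbols | at most 77.0% |
| Markov, $m\gg\tilde\beta^{1/2}$, sinc pulses | 100% |

By Eq. (10), a source with sinc pulses that loses a share $\delta$ of the gain needs the order $m\approx0.29(\tilde\beta/\delta)^{1/2}$. This holds in the limit $\tilde\beta\to\infty$ followed by $\delta\to0$.

The scale has a simple meaning. Up to a constant, $\sqrt{\beta L}$ is the duration of the shortest pulse that does not spread along the fiber. The non-Gaussian part of the optimal input lives on this time scale.

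## V. Construction of the input signals

We now attain the value (5). We follow the sequential method of Ref. [6], with a clipping step that keeps the densities positive.

Write $A_m=\sum_k\varphi_k$, where $\varphi_k$ collects the terms whose largest index is $k$. Each $\varphi_k$ is a real polynomial in $C_{k-m},\dots,C_k$ and their conjugates, and its Gaussian average over $C_k$ is zero. Clip $\varphi_k$ to $[-N,N]$, subtract the Gaussian average over $C_k$, and call the result $f_k$. Then $f=\sum f_k$ tends to $A_m$ in $L^2(P^{(0)})$ as $N\to\infty$.

For $2Ng^2<1$, draw the symbols in turn from
$$P[C_k|C_{k-1},\dots,C_{k-m}]=\pi^{-1}e^{-|C_k|^2}(1+g^2f_k).$$
The joint density is $P^{(0)}(1+g^2f+O(g^4))$, uniformly in $C$. Hence
$$\mathcal D=\tfrac12g^4\langle f^2\rangle_0+O(g^6),\qquad\langle A\rangle_X=\langle A\rangle_0+g^2\langle Af\rangle_0+O(g^4).$$
The total power is $n(1+\epsilon)$, where $\epsilon=g^2\langle f\|C\|^2\rangle_0/n+O(g^4)$.

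Now divide all symbols by $\sqrt{1+\epsilon}$. The source still has order $m$, and it satisfies (1) for small $g$. The division multiplies $\langle A\rangle_X$ by $(1+\epsilon)^{-2}$ and changes $\mathcal D$ by $n[\ln(1+\epsilon)-\epsilon]\le0$. Therefore
$$\liminf_{g\to0}\frac{\Delta I}{g^4}\ge\langle Af\rangle_0-\frac12\langle f^2\rangle_0-\frac2n\langle A\rangle_0\langle f\|C\|^2\rangle_0 .$$
The polynomial $A_m$ is an orthogonal projection of $A$, and it is orthogonal to $\|C\|^2$. So the right side tends to $\frac12\langle A_m^2\rangle_0$ as $N\to\infty$.

## VI. Conclusion

For long sequences and large dispersion, the fourth-order shaping gain of Ref. [6] has two parts of comparable size. One comes from the spectrum of the input. The other is non-Gaussian. For any pulse of minimal bandwidth, Markov sources of order $o(\tilde\beta^{1/2})$ obtain a vanishing share of the second part, and precoded independent symbols obtain at most half of it. With sinc pulses, the sources of Section V obtain both parts once $m\gg\tilde\beta^{1/2}$.

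These statements concern the coefficient of $g^4$ at leading order in $1/\mathrm{SNR}$, and the percentages are limits as $\tilde\beta\to\infty$. They do not cover finite nonlinearity, pulses with excess bandwidth, or decoders that treat the nonlinear distortion as noise.

## Appendix A: Details of the optimization

Throughout the appendices, $K$ denotes a constant that may change from line to line.

### 1. The upper bounds of Proposition 1

Here $K$ may depend on $M$ and $\tilde\beta$. Let $\varrho=P_X/P^{(0)}$, and let $\|\cdot\|_0$ be the norm of $L^2(P^{(0)})$. We use the Hellinger bound $\|\sqrt\varrho-1\|_0^2\le\mathcal D$. If $|f|\le K(1+\|C\|^6)$, then (1) and the Cauchy–Schwarz inequality give
$$|\langle f\rangle_X-\langle f\rangle_0|\le\|\sqrt\varrho-1\|_0\,\|f(\sqrt\varrho+1)\|_0\le K\sqrt{\mathcal D}. \tag{A1}$$
Every class contains $P^{(0)}$, so we may assume $\Delta I\ge0$. Then (A1) with $f=A$ forces $\mathcal D\le Kg^4$.

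Take any sequence of such inputs with $g\to0$, and write $\sqrt\varrho=1+\frac12g^2h_g$. The functions $h_g$ are bounded in $L^2(P^{(0)})$, so a subsequence converges weakly to some $h$. If $|f|\le K(1+\|C\|^4)$, Hölder's inequality and (1) give
$$\|f(\sqrt\varrho-1)\|_0^2\le\langle|f|^3(\varrho+1)\rangle_0^{2/3}\,\mathcal D^{1/3}\to0 .$$
Consequently
$$g^{-2}\big(\langle f\rangle_X-\langle f\rangle_0\big)=\tfrac12\langle h_gf(\sqrt\varrho+1)\rangle_0\to\langle hf\rangle_0 . \tag{A2}$$
In particular, $h$ is orthogonal to $1$ and to $\|C\|^2$.

For bounded real $f$ we have $\mathcal D\ge g^2\langle f\rangle_X-\ln\langle e^{g^2f}\rangle_0$. Hence $\liminf g^{-4}\mathcal D\ge\langle hf\rangle_0-\frac12\|f\|_0^2$. Letting $f\to h$, we obtain
$$\limsup g^{-4}\Delta I\le\langle Ah\rangle_0-\tfrac12\|h\|_0^2 . \tag{A3}$$

*Markov sources.* Let $j-i>m$ and $Y=(C_{i+1},\dots,C_{j-1})$. Then $C_i$ and $C_j$ are independent given $Y$. Take bounded functions $f_1(C_i)$ and $f_2(C_j)$ with zero Gaussian mean, and a bounded function $f_3(Y)$.

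By Pinsker's inequality, $|\mathbb E(f_1|Y)|^2$ is at most a constant times the relative entropy of the conditional law of $C_i$ with respect to the Gaussian law. By the chain rule, the average of this relative entropy is at most $\mathcal D$. The same holds for $f_2$. Thus
$$|\langle f_1f_2f_3\rangle_X|=|\langle\mathbb E(f_1|Y)\,\mathbb E(f_2|Y)\,f_3\rangle_X|\le K\mathcal D=O(g^4),$$
and (A2) gives $\langle hf_1f_2f_3\rangle_0=0$.

Every Wick monomial with extreme indices $i,j$ is an $L^2$ limit of such products. So $h$ is orthogonal to all Wick monomials of span greater than $m$, and $\langle Ah\rangle_0=\langle A_mh\rangle_0$. The right side of (A3) is then at most $\frac12\|A_m\|_0^2$. Wick's theorem gives the last expression in Eq. (5).

*Precoded inputs.* After centering and rescaling the $c_j$, we have $C=\langle C\rangle_X+\Theta c$, where the $c_j$ have zero mean and unit variance. By (A1), all cumulants of $C$ up to fourth order are within $O(g^2)$ of their Gaussian values. Thus $\Theta\Theta^\dagger\to1$. Along a subsequence, the columns $\theta_j$ of $\Theta$ tend to an orthonormal basis $e_j$.

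The tensor $\langle:\!C_{k_1}C_{k_2}\bar C_{k_3}\bar C_{k_4}\!:\rangle_X$ equals the fourth cumulant up to $O(g^4)$, because every other term is a product of at least two deviations of cumulants. By independence, the fourth cumulant is a linear combination of the tensors $\theta_j\otimes\theta_j\otimes\bar\theta_j\otimes\bar\theta_j$. By (A2), the component of $h$ of Wick degree $(2,2)$ is then a combination of the functions $:\!|e_j^\dagger C|^4\!:$.

These functions are orthogonal, have squared norm 4, and have scalar products $4A(e_j)$ with $A$. Maximizing (A3) separately in degrees $(1,1)$ and $(2,2)$ gives (6).

*Gaussian inputs.* The fourth cumulant vanishes, so only $\frac12\|\Lambda_\circ\|^2$ remains. The covariance $\langle C_k\bar C_l\rangle=\delta_{kl}+g^2\bar\Lambda_\circ^{kl}$ attains this value.

The next two orders of the expansion (2) would add $g^3$ times a polynomial of degree 6 and $g^4$ times a polynomial of degree 8. With these terms $\Delta I\ge0$ still forces $\mathcal D=O(g^4)$. By (A1) and the uniform integrability provided by (1), they change $\Delta I$ by $o(g^4)$. They would not affect our results.

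### 2. Long sequences

Parseval's identity gives $\sum_{r\in\mathcal R}|\psi_r(t)|^2=3$ and $\sum_{r\in\mathbb Z}|\psi_r(t)|^2=1$ for every $t$. For an array $c$ with $j$ indices, apply the Cauchy–Schwarz inequality in $j-1$ indices and orthonormality in the last one. This gives
$$\int\Big|\sum c_{r_1\dots r_j}\psi_{r_1}\cdots\psi_{r_j}\Big|^2dt\le3^{j-1}\|c\|^2,$$
and the same bound holds with any factors conjugated. Hence $a_\zeta$ has operator norm at most 3 for every splitting of its indices into two nonempty groups.

In particular, the entries of $a_\zeta$ with one index fixed are square summable. The vertex is also shift invariant. Consider its entries with one given index in $\mathcal B$ and some other index having a time label outside $[-M,M]$. By dominated convergence their $\ell^2$ norm is $o(\sqrt n)$. It is also at most $3\sqrt n$ for all $\zeta$.

Replacing $\mathcal B$ by $\mathbb Z$ in the sums of Eq. (3) changes only terms in which $r$ or $r'$ has a label outside $[-M,M]$. The change is a matrix of $\ell^2$ norm $o(\sqrt n)$ times a bounded matrix. Integration over $\zeta,\zeta'$ gives the first relation in (7).

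The same argument applies to the terms of $\Lambda$ in which $j$ joins the two vertices, now with three inner indices $j,r,r'$. These terms give $\ell_{k-l}$.

In the remaining terms $j$ is contracted within one factor $V_\zeta$. Put $N(t)=\sum_{j\in\mathcal B}|\psi_j(t)|^2\le1$. Since $r\ne r'$, that factor equals $\int(N-1)\psi_r\bar\psi_{r'}dt$. By Bessel's inequality, its squared $\ell^2$ norm is at most
$$\int(1-N)^2N\,dt\le\int(1-N)N\,dt=\sum_{r\in\mathcal B,\ j\in\mathbb Z\setminus\mathcal B}a_\zeta^{jr;jr}=o(n).$$
The last step holds because $a_\zeta^{jr;jr}$ is nonnegative, depends only on $j-r$, and sums to 1 over $j$. The other vertex is bounded, so these terms contribute $o(\sqrt n)$. This proves (7).

## Appendix B: Calculation of the coefficients at large dispersion

We put $b=4\tilde\beta$ and $\chi(\theta)=\min(1,\theta^{-2})$. Constants in this appendix do not depend on $b$, $m$ or $\phi$.

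### 1. Frequency representation

By completeness, sums over $r\in\mathbb Z$ become integrals over $\mathcal W$, and sums over $r'\notin\mathbb Z$ become integrals over its complement. The quartic form of $J_\infty$ is therefore
$$\int\mathcal J\,X(x_1)X(x_2)\bar X(x_3)\bar X(x_4)\,dx_1dx_2dx_3,\qquad x_1+x_2=x_3+x_4,\quad x_i\in\mathcal W .$$
Here $\mathcal J$ is the symmetrization of $\mathcal J_0+\mathcal J_1+\mathcal J_2$, which come from the three terms of Eq. (3).

Set $x_{1,2}=\nu/2\pm p$, $x_{3,4}=\nu/2\pm p'$ and $\rho=(1-|\nu|)/2$. The domain is $|\nu|\le1$ and $|p|,|p'|\le\rho$, with measure $d\nu\,dp\,dp'$. Then
$$\mathcal J_0=-2\int_{-\rho}^{\rho}dq\iint\kappa(\zeta,\zeta')\,e^{ib\zeta(p^2-q^2)-ib\zeta'(p'^2-q^2)}d\zeta\,d\zeta',$$
$$\mathcal J_1=\int_{\rho}^{1-\rho}dq\iint\big(1-2\min(\zeta,\zeta')\big)\,e^{ib\zeta(p^2-q^2)-ib\zeta'(p'^2-q^2)}d\zeta\,d\zeta'.$$
For $\mathcal J_2$, set $u=x_1-x_3$, $c=(x_1+x_3)/2$, $c'=(x_2+x_4)/2$ and $\mathcal E_\zeta(\theta)=\int_\zeta^1e^{i\theta\zeta'}d\zeta'$. For $u\ge0$,
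$$\mathcal J_2=-4\int_{(1-u)/2}^{(1+u)/2}\mathcal E_0\big(bu(c-y)\big)\,\overline{\mathcal E_0\big(bu(c'-y)\big)}\,dy .$$
The case $u<0$ follows by reflecting all frequencies.

Extend $\mathcal J$ by zero to the torus $\mathbb T=\{x\in(\mathbb R/\mathbb Z)^4:x_1+x_2=x_3+x_4\}$. The entries of $J_\infty$ with $k_1=0$ are the Fourier coefficients on $\mathbb T$ of
$$\mathcal J\,e^{i[\phi(x_1)+\phi(x_2)-\phi(x_3)-\phi(x_4)]}. \tag{B1}$$
The $\ell_k$ are the Fourier coefficients of $\ell(x)=4\int_{\mathcal W}\mathcal J(x,y;x,y)\,dy$. The contractions within one vertex are absent from this expression, because $\mathcal J_2=0$ at $u=0$. Let $\operatorname{Var}$ be the variance for $x$ uniform on $\mathcal W$. By Parseval's identity,
$$\Gamma_{\rm G}=\tfrac12\operatorname{Var}\ell,\qquad\Gamma_{\rm opt}=\tfrac12\operatorname{Var}\ell+2\|\mathcal J\|^2 . \tag{B2}$$

At $b=0$ we find $\mathcal J=\frac13-\rho-4\max(|p|,|p'|)$ and $\ell=-\frac{13}6-6x^2$. Then $\int\mathcal J=-\frac{25}{36}$, $\|\mathcal J\|^2=\frac{121}{135}$ and $\operatorname{Var}\ell=\frac15$, which give the values of Section IV A. As a check, $\langle A\rangle_0/n\to\frac12\int\ell=-\frac43$. This equals the limit $-\frac{22}3+2+4$ of the zero-dispersion formula of Ref. [6] as $M\to\infty$.

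### 2. The out-of-band terms

Since $\min(d,\rho)\le d^{1/8}\rho^{7/8}$, we have
$$Z(\rho)\equiv\int_0^\infty\min(d,\rho)\,\chi(b\rho d)\,dd\le Kb^{-9/8}\rho^{-1/4}. \tag{B3}$$
We also have $|\mathcal E_\zeta|^2\le4\chi$.

At fixed $\nu$ and $q$, the integrand of $\mathcal J_1$ is $\mathcal E_0\bar{\mathcal E}_0-2\int\mathcal E_\zeta\bar{\mathcal E}_\zeta\,d\zeta$. This is a superposition of rank-one kernels in $(p,p')$. Hence the $L^2(dp\,dp')$ norm of $\mathcal J_1$ is at most
$$12\iint_{|p|<\rho<q}\chi\big(b(q^2-p^2)\big)\,dp\,dq .$$
Put $d=q-|p|$. Then $q^2-p^2\ge\rho d$, and at fixed $d$ the allowed values of $p$ have measure at most $2\min(d,\rho)$. So the norm is at most $24Z(\rho)$.

The same argument with $d=y-c$ bounds the $L^2(dc\,dc')$ norm of $\mathcal J_2$ by $16Z(|u|)$. Squaring and integrating over $\nu$ or $u$, we get
$$\|\mathcal J-\mathcal J_0\|\le Kb^{-9/8}. \tag{B4}$$

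### 3. The quadratic coefficients

Every term of $\ell(x)$ is an integral over the three other frequencies at a vertex. Write them as $x+u$, $x+v$ and $x+u+v$. The phase mismatch is $\pm buv$. The term $\mathcal J_0$ contributes $-8\iint w(buv)\,du\,dv$ over the region where all three lie in $\mathcal W$, with
$$w(\theta)=\iint\kappa(\zeta,\zeta')\,e^{i\theta(\zeta-\zeta')}d\zeta\,d\zeta'=\int|\mathcal E_\zeta(\theta)|^2d\zeta-\Big|\int\mathcal E_\zeta(\theta)\,d\zeta\Big|^2 .$$
The function $w$ is even, $0\le w\le4\chi$, and $\int_{\mathbb R}w=2\pi\int\kappa(\zeta,\zeta)d\zeta=\pi/3$.

The terms $\mathcal J_1$ and $\mathcal J_2$ contribute at most $K\iint\chi(buv)\,du\,dv$ over the region where exactly one frequency lies outside $\mathcal W$. Let $d_\pm=\frac12\mp x$, and let $d\in\{d_+,d_-\}$ be the distance from $x$ to the edge that is crossed. There are two cases.

1. The outer frequency is $x+u+v$. Then $|u|,|v|\le d<|u|+|v|$. The larger of $|u|,|v|$ exceeds $d/2$ and ranges over an interval no longer than the smaller. The integral is at most $KZ(d)$.
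2. The outer frequency is $x+u$, or symmetrically $x+v$. Then $|u|>d$ and $|v|\ge|u|-d$. Since $\int_y^\infty\chi\le2y^{-1/8}$, the integral is at most
$$\int_d^\infty\frac{2\,du}{bu}\,\big[bu(u-d)\big]^{-1/8}=Kb^{-9/8}d^{-1/4}.$$

By case 1, we may extend the main term to the rectangle $x+u,\ x+v\in\mathcal W$ with an error of the same size. A quadrant of this rectangle with sides $d,d'$ gives $b^{-1}\Omega(bdd')$, where
$$\Omega(R)=\int_0^Rw(\theta)\ln\frac R\theta\,d\theta=\frac\pi6\ln R+{\rm const}+\int_R^\infty w(\theta)\ln\frac\theta R\,d\theta .$$
The last integral is at most $KR^{-1/8}$, because $\ln y\le8y^{1/8}$. Adding the four quadrants gives
$$\tilde\beta\,\ell(x)={\rm const}(b)-\frac{4\pi}3\ln(d_+d_-)+O\big(b^{-1/8}\min(d_+,d_-)^{-1/4}\big).$$

The error tends to zero in $L^2(\mathcal W)$. The function $\ln(d_+d_-)$ has variance $4-\pi^2/3$. For $k\ge1$ its Fourier coefficients are $(-1)^{k+1}\mathrm{Si}(2\pi k)/(\pi k)$. Therefore
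$$\tilde\beta^2\sum_{k=1}^m|\ell_k|^2=S_m+o(1)\quad\text{uniformly in }0\le m\le\infty . \tag{B5}$$

### 4. The quartic coefficients and part (a)

Let $G_R(\tau)=\int_{-R}^Re^{i\tau q^2}dq$. The Fresnel integral gives $|G_R(\tau)|\le K|\tau|^{-1/2}$ and $G_R\to G$ as $R\to\infty$. Rescaling $q$, we have
$$\mathcal J_0=b^{-1/2}\,\Phi_{\rho\sqrt b}\big(\sqrt b\,p,\sqrt b\,p'\big), \tag{B6}$$
$$\Phi_R(p,p')=-2\cdot\mathbf 1_{|p|,|p'|\le R}\iint\kappa(\zeta,\zeta')\,G_R(\zeta'-\zeta)\,e^{i\zeta p^2-i\zeta'p'^2}d\zeta\,d\zeta' .$$
For $R\le R'$, the scalar product of $\Phi_R$ and $\Phi_{R'}$ in $L^2(\mathbb R^2)$ is
$$4\int_{[0,1]^4}\kappa(\zeta_1,\zeta_2)\kappa(\zeta_3,\zeta_4)\,G_R(\zeta_2-\zeta_1)G_R(\zeta_3-\zeta_2)G_{R'}(\zeta_4-\zeta_3)G_R(\zeta_1-\zeta_4)\,d^4\zeta . \tag{B7}$$
The cyclic product $\prod|\zeta_{i+1}-\zeta_i|^{-1/2}$ is integrable, since integration over $\zeta_2$ and $\zeta_4$ leaves a squared logarithm. So (B7) has a limit as $R,R'\to\infty$. Hence $\Phi_R$ converges in $L^2$ to its pointwise limit $\Phi$.

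Because $\kappa$ is positive semidefinite, each value of $q$ contributes a positive semidefinite kernel to $-\Phi_R$. Thus $0\le-\Phi_R\le-\Phi_{R'}$ as quadratic forms on $L^2[-R,R]$. This implies
$$\|\Phi_R\|\le\|\Phi\|. \tag{B8}$$
By (B4), (B6) and dominated convergence in $\nu$, we get $b^2\|\mathcal J\|^2\to2\|\Phi\|^2$. Equivalently, $2\tilde\beta^2\|\mathcal J\|^2\to\frac14\|\Phi\|^2$.

It remains to evaluate the limit of (B7). Sort the four points as $t_1<t_2<t_3<t_4$. Each of the three cycles through these points arises from eight orderings, four for each way of placing the factors $\kappa$ on opposite edges. The two directions of the cycle $t_1t_2t_3t_4$ have phases $\pm i$ and cancel. The cycles $t_1t_2t_4t_3$ and $t_1t_3t_2t_4$ have phase 1.

Put $\alpha_1=(t_2-t_1)/(t_4-t_1)$ and $\alpha_2=(t_4-t_3)/(t_4-t_1)$. The Jacobian $(t_4-t_1)^2$ cancels the scale of the four factors $G$. We integrate over $t_1,t_4$ using $\kappa(t_i,t_j)=t_i(1-t_j)$ for $i<j$:

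- The pairings $\{13,24\}$ and $\{14,23\}$ each give $(2+\alpha_1+\alpha_2+\alpha_1\alpha_2)/360$.
- The pairing $\{12,34\}$ gives $(5-2\alpha_1-2\alpha_2+\alpha_1\alpha_2)/360$.

Therefore, with the integral taken over $\alpha_i>0$, $\alpha_1+\alpha_2<1$,
$$\frac{\|\Phi\|^2}4=\frac{\pi^2}{90}\iint\frac{d\alpha_1d\alpha_2}{\sqrt{(1-\alpha_1)(1-\alpha_2)}}\left[\frac{7-\alpha_1-\alpha_2+2\alpha_1\alpha_2}{\sqrt{\alpha_1\alpha_2}}+\frac{2(2+\alpha_1+\alpha_2+\alpha_1\alpha_2)}{\sqrt{1-\alpha_1-\alpha_2}}\right].$$

The first numerator is $\frac{13}2+2(\alpha_1-\frac12)(\alpha_2-\frac12)$. By the symmetry $\alpha_i\to1-\alpha_i$, the first integral is half of the integral over the unit square, and it equals $13\pi^2/4$.

In the second integral put $y_i=1-\alpha_i$. The numerator becomes $2(5-2y_1-2y_2+y_1y_2)$. With the weight $[y_1y_2(y_1+y_2-1)]^{-1/2}$, the integrals of $1$, $y_1$ and $y_1y_2$ are
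$$4\ln2,\qquad\tfrac23+\tfrac43\ln2,\qquad\tfrac8{15}+\tfrac4{15}\ln2 .$$
So the second integral equals $\frac{64}{15}(7\ln2-1)$.

Thus $\frac14\|\Phi\|^2=F_\infty$. Together with (B2) and (B5), this proves part (a).

### 5. Markov sources: parts (b) and (d)

Fix $\epsilon>0$, and choose a smooth compactly supported $\Psi$ with $\|\Psi-\Phi\|\le\epsilon$. Parametrize $\mathbb T$ by $(x_1,x_2,x_3,x_4)=(x+u+v,\ x,\ x+u,\ x+v)$ modulo 1, with $x,u,v\in\mathcal W$. Define
$$\mathcal J_\Psi=b^{-1/2}\,\Psi\Big(\sqrt b\,\frac{u+v}2,\ \sqrt b\,\frac{u-v}2\Big).$$
This function does not depend on $x$. It is supported in $|u|,|v|\le K_\Psi b^{-1/2}$, and $\|\mathcal J_\Psi\|^2=2b^{-2}\|\Psi\|^2$ for large $b$.

Consider the function $b^{-1/2}\Psi(\sqrt bp,\sqrt bp')$ on the domain of $\mathcal J$, extended by zero. It agrees with $\mathcal J_\Psi$ unless $x$ is within $2K_\Psi b^{-1/2}$ of a band edge. The difference therefore has norm $o(1/b)$. By (B4), (B6) and the convergence $\Phi_R\to\Phi$,
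$$\limsup_{b\to\infty}b\,\|\mathcal J-\mathcal J_\Psi\|\le\sqrt2\,\epsilon . \tag{B9}$$

The Fourier mode with indices $k_1,\dots,k_4$ is
$$\exp2\pi i\big[(k_1+k_2-k_3-k_4)x+(k_1-k_3)u+(k_1-k_4)v\big].$$
Modes of span at most $m$ use at most $(2m+1)^2$ frequencies in $(u,v)$.

Multiply $\mathcal J_\Psi$ by any phase factor, as in (B1). At fixed $x$, the Cauchy–Schwarz inequality bounds the squared modulus of each Fourier coefficient in $(u,v)$ by $4K_\Psi^2b^{-1}\|\mathcal J_\Psi\|^2$. By Parseval's identity in $x$, the modes of span at most $m$ carry at most a fraction $4K_\Psi^2(2m+1)^2/b$ of $\|\mathcal J_\Psi\|^2$.

This fraction tends to zero when $m=o(\sqrt b)$. Since $\epsilon$ in (B9) is arbitrary, the quartic sum in Eq. (8) is $o(b^{-2})$, uniformly in $\phi$. With (B5), this proves part (b).

Now let $\phi=0$, and put $\hat\Psi(\xi,\xi')=\iint\Psi\,e^{2\pi i(\xi p-\xi'p')}dp\,dp'$. The Fourier coefficients of $\mathcal J_\Psi$ vanish unless $k_1+k_2=k_3+k_4$. This is the familiar selection rule of intrachannel four-wave mixing [16]. When it holds, the coefficient equals
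$$2b^{-3/2}\,\hat\Psi\big(j/\sqrt b,\ j'/\sqrt b\big),\qquad j=k_1-k_2,\quad j'=k_3-k_4 .$$
Here $(j,j')$ runs over pairs of integers of equal parity, and the span is $\max(|j|,|j'|)$.

The Riemann sums of the Schwartz function $|\hat\Psi|^2$ converge uniformly in $m$. So the sum of the squared moduli of the coefficients of span at most $m$ is
$$2b^{-2}\iint_{|\xi|,|\xi'|\le m/\sqrt b}|\hat\Psi|^2\,d\xi\,d\xi'+o(b^{-2}).$$
We apply (B9) and let $\epsilon\to0$, which replaces $\Psi$ by $\Phi$.

The Fourier transform of $e^{i\zeta p^2}$ is $\sqrt{\pi/\zeta}\,e^{i\pi/4-i\pi^2\xi^2/\zeta}$. Hence the transform of $\Phi$ is the function (9), and $F(\infty)=\frac14\|\Phi\|^2=F_\infty$. Since $b=4\tilde\beta$, Eqs. (8) and (B5) give the formula for $\Gamma_m$ in part (d).

### 6. Asymptotics of the function $F$

The function $\hat\Phi$ is continuous, and
$$\hat\Phi(0,0)=-2\sqrt2\,\pi^{3/2}\iint_{\zeta<\zeta'}\frac{\zeta(1-\zeta')\,d\zeta\,d\zeta'}{\sqrt{\zeta\zeta'(\zeta'-\zeta)}}=-\frac{4\sqrt2}{15}\pi^{5/2}.$$
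This gives the first relation in (10).

For the second, put $E=\pi^2\xi^2$, $E'=\pi^2\xi'^2$ and $E_0=\pi^2\mu^2/4$. By symmetry,
$$F_\infty-F(\mu)=\frac1{2\pi^2}\int_{E_0}^\infty dE\int_0^EdE'\,\frac{|\hat\Phi|^2}{\sqrt{EE'}} . \tag{B10}$$
In Eq. (9), substitute $\sigma=1/\zeta$ and $\sigma'=1/\zeta'$. The weight becomes $(\min(\sigma,\sigma')-1)(\sigma\sigma')^{-2}G(\sigma-\sigma')$. Using $G=\lim G_R$, we obtain
$$\hat\Phi=-2\pi\int_0^\infty\Xi(E-y,E'-y)\frac{dy}{\sqrt y},$$
$$\Xi(\theta,\theta')=\int_1^\infty e_s(\theta)\,\overline{e_s(\theta')}\,ds,\qquad e_s(\theta)=\int_s^\infty\frac{e^{-i\theta\sigma}}{\sigma^2}\,d\sigma .$$
Integration by parts gives $|e_s(\theta)|\le3/[s(1+|\theta|)]$. Hence $|\Xi|\le9/[(1+|\theta|)(1+|\theta'|)]$.

We split the integral over $y$ at $E/2$. The part $y<E/2$ is at most $KE^{-1}(1+E')^{-1/3}$ in modulus. Its squared norm in (B10) is $O(E_0^{-3/2})$.

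With $\delta=E-E'$, the part $y>E/2$ is at most $KE^{-1/2}(1+\delta)^{-2/3}$ in modulus. Its squared norm over the region $E'<E/2$ is $O(E_0^{-4/3})$. At fixed $\delta$ and $E\to\infty$, this part multiplied by $\sqrt E$ tends to
$$-2\pi\int_{\mathbb R}\Xi(\theta,\theta-\delta)\,d\theta=-4\pi^2v(\delta),\qquad v(\delta)=\int_1^\infty\frac{\sigma-1}{\sigma^4}\,e^{-i\delta\sigma}d\sigma .$$
Plancherel's theorem gives $\int_0^\infty|v|^2d\delta=\pi\int_1^\infty(\sigma-1)^2\sigma^{-8}d\sigma=\pi/105$. Dominated convergence in the region $E'>E/2$ now yields
$$F_\infty-F(\mu)\sim\frac1{2\pi^2E_0}\cdot\frac{16\pi^5}{105}=\frac{32\pi}{105\,\mu^2}.$$
In particular, $F(\mu)<F_\infty$ for every finite $\mu$. This completes part (d).

### 7. Precoded inputs: part (c)

Let $X(x)$ be the spectrum of the signal whose symbols form a unit vector $e$. Then $\iint|X(x_1)X(x_2)|^2d\nu\,dp=1$. By (B6) and (B8), the $L^2(dp\,dp')$ norm of $\mathcal J_0$ is at most $\|\Phi\|/b$ for every $\nu$. The Cauchy–Schwarz inequality at fixed $\nu$ shows that the contribution of $\mathcal J_0$ to $A(e)$ has modulus at most $\|\Phi\|/b$.

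By (7) and (B4), the rest of the tensor $J$ has norm at most $Kb^{-9/8}\sqrt n+o(\sqrt n)$. For an orthonormal basis $\{e_j\}$, the tensors $e_j\otimes e_j\otimes\bar e_j\otimes\bar e_j$ are orthonormal. Bessel's inequality therefore gives, uniformly over bases,
$$\Big(\frac1n\sum_jA(e_j)^2\Big)^{1/2}\le\frac{\|\Phi\|}b+Kb^{-9/8}+o(1)\qquad(M\to\infty).$$
We substitute this in (6) and let $\tilde\beta\to\infty$. The result is
$$\tilde\beta^2\Gamma_{\rm lin}\le S_\infty+\tfrac18\|\Phi\|^2+o(1)=S_\infty+\tfrac12F_\infty+o(1).$$
This completes the proof of the theorem.
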